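# Smoothed Complexity of Successive Linear Programming for Ramp Loss Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramp loss classifiers, and reject option classifiers based on the double ramp loss, are trained by a difference of convex (DC) algorithm. It solves a sequence of convex programs, which are linear programs under $l_1$ regularization. We determine how long this sequence can be. In dimension $D$, it can have length $2^{\Omega(D)}$. After every feature is perturbed by Gaussian noise of inverse polynomial size $\sigma$, the longest run can still have length $2^{\Omega(D^{1/3})}$. Hence the algorithm does not have polynomial smoothed complexity. We also show that the exponent $1/3$ is exact: on any $N$ perturbed examples, the longest run has expected length at most $N^{O(D^{1/3})}\sigma^{-4}$. For the double ramp loss, this upper bound requires the two ramps of each example to be perturbed independently.

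## 1 Introduction

A classifier with a reject option may decline to label an example at cost $d\in(0,1/2)$, while a wrong label costs $1$ (Chow 1970). Typically it rejects when $|f(x)|\le\rho$ and otherwise predicts the sign of $f(x)$. Convex surrogates for this problem (Bartlett and Wegkamp 2008) are unbounded and therefore sensitive to mislabeled examples. Bounded surrogates are built from the ramp
$$R(u)=[\mu-u]_+-[-\mu^2-u]_+,\qquad \mu\in(0,1].$$
Without rejection one uses the *ramp loss* $R(yf(x))/\mu$ (Shen et al. 2003; Collobert et al. 2006; Huang, Shi, and Suykens 2014). With rejection one uses the *double ramp loss* (Manwani et al. 2015),
$$L_{dr}(yf(x),\rho)=\frac d\mu R(yf(x)-\rho)+\frac{1-d}\mu R(yf(x)+\rho).$$

The resulting risks are not convex. The standard method for minimizing them is the DC algorithm (Pham Dinh and Le Thi 1997), also called the concave-convex procedure (Yuille and Rangarajan 2003). Shah and Manwani (2019) combine it with an $l_1$ penalty in their sparse double ramp SVM (SDR-SVM), so that each iteration is a linear program. The appeal of these methods rests on the number of iterations being small. However, the known guarantee is finite termination, with an exponential counting bound. For general DC functions there are sharp rates in terms of a tolerance (Abbaszadehpeivasti, de Klerk, and Zamani 2024; Gratton and Toint 2026). They do not say how the number of iterations depends on the size of a training set.

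Smoothed analysis (Spielman and Teng 2004) has explained the speed of similar methods. Lloyd's $k$-means algorithm can take exponentially many iterations (Vattani 2011), but on perturbed data its longest run is polynomial (Arthur, Manthey, and Röglin 2011). Local search for max-cut becomes quasi-polynomial (Etscheid and Röglin 2017), and polynomial when all pairs are perturbed (Angel et al. 2017). Superpolynomial smoothed lower bounds are known for policy iteration (Christ and Yannakakis 2023) and for 3-flip local search (Michel and Scott 2023). In those two results the perturbation preserves the zeros of a sparse instance. Here every feature of every example is perturbed.

### Our Contributions

We show that the smoothed complexity of the DC algorithm lies strictly between polynomial and exponential.

- For both losses, $O(D)$ examples in dimension $D$ can force $2^{\Omega(D)}$ iterations (Theorem 3).
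- After an inverse polynomial Gaussian perturbation, runs of length $2^{\Omega(D^{1/3})}$ remain (Theorem 5). This covers $l_1$ and $l_2$ regularization, and SDR-SVM with the linear kernel.
- When the ramps are perturbed independently, the expected length of the longest run is at most $N^{O(D^{1/3})}\sigma^{-4}$ (Theorem 10).

To our knowledge, neither a superpolynomial lower bound nor a subexponential smoothed upper bound was known for these algorithms. The exponent has a simple reading. A run of length $2^k$ needs about $k$ examples, each positioned in $k$ directions to $k$ bits of accuracy. Noise destroys these $k^3$ bits, and the choice of starting point can restore about $D$ bits.

Section 2 describes the algorithm and the hard training set. Section 3 gives the bounds, with the longer proofs in the appendices. Section 4 concludes.

## 2 Proposed Approach

Throughout, $d$ and $\mu$ are fixed and constants may depend on them.

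### 2.1 The DC Algorithm

Let $f(x)=w\cdot x+b$ with $w\in\mathbb R^D$. For both losses, the regularized risk on $(x_1,y_1),\dots,(x_N,y_N)$ has the form
$$J(\Theta)=\Omega(w)+\sum_{j=1}^n c_jR(u_j(\Theta)),\qquad u_j(\Theta)=a_j\cdot w+\tau_j\cdot o,$$
where $\Theta=(w,o)$ and $o\in\mathbb R^q$. We call $u_j$ a *row* and $\tau_j\in\{\pm1\}^q$ its *type*. The rows of example $i$ have $a_j=y_ix_i$.

- For the ramp loss, $o=b$. Example $i$ gives one row, of type $y_i$ and weight $1/(N\mu)$.
- For the double ramp loss, $o=(b,\rho)$ with $\rho\ge\rho_0=\mu(1+\mu)/2$. Example $i$ gives two *twin* rows, of types $(y_i,-1)$ and $(y_i,1)$ and weights $d/(N\mu)$ and $(1-d)/(N\mu)$.

Thus $\sum_jc_j=1/\mu$, and $c_*=\min_jc_j$ is of order $1/N$. We consider four regularizers.

- (R1) $\lambda\|w\|_1$.
- (R2) $\lambda\|w\|_2^2$.
- (R3) $\lambda\min\{\sum_i\alpha_i:\alpha\ge0,\ w=\sum_i\alpha_iy_ix_i\}$. This is SDR-SVM with the linear kernel.
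- (R4) $\lambda\sum_lw_l$ restricted to $w\ge0$. This is SDR-SVM with any kernel, when the signed kernel values are taken as the $D=N$ features.

Put $v_j=u_j+\mu^2$. The *state* of $\Theta$ is $A(\Theta)=\{j:v_j(\Theta)>0\}$. Its rows are *kept*, and the others are *dropped*. Linearizing the concave part of $J$ at a point with state $A$ gives the convex function
$$B_A(\Theta)=\Omega(w)+\sum_{j\in A}c_j[\mu-u_j]_++\sum_{j\notin A}c_j\big(\mu^2+\max(\mu,u_j)\big),$$
which satisfies
$$B_A(\Theta)-J(\Theta)=\sum_{j\in A\triangle A(\Theta)}c_j|v_j(\Theta)|.\tag{1}$$
Let $\mathsf S(A)$ be the minimizer of $B_A$, with ties broken by least Euclidean norm. The lower bounds hold for any tie-breaking rule. From a starting point $\Theta_0$, the DC algorithm iterates
$$A_t=A(\Theta_t),\qquad \Theta_{t+1}=\mathsf S(A_t).$$
Write $J_t=J(\Theta_t)$. Since $B_{A_{t-1}}(\Theta_t)\le J_{t-1}$, the *gain* of iteration $t$ satisfies
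$$g_t:=J_{t-1}-J_t\ \ge\ c_*|v_j(\Theta_t)|\qquad\text{for all }j\in A_{t-1}\triangle A_t.\tag{2}$$

The *length* of a run is the largest $T$ with $g_1,\dots,g_T>0$. Let $T^*$ be the maximum length over all starting points, as in the smoothed analysis of $k$-means. The states $A_0,\dots,A_{T-1}$ are distinct. On $\mathbb R^p$, any $n$ affine functions have at most $(n+1)^p$ patterns of positivity. Hence
$$T^*\le(n+1)^{D+2}.\tag{3}$$

### 2.2 Perturbation Models

An adversary chooses the labels and feature vectors of norm at most $1$. Under *example noise*, each $x_i$ receives an independent $\mathcal N(0,\sigma^2I_D)$ perturbation. Under *row noise*, each $a_j$ does, as in the smoothed analysis of linear programs. For the ramp loss the two models coincide. We use (R3) only with example noise.

### 2.3 The Hard Training Set

The training set makes the algorithm simulate a binary counter. Threshold networks with exponentially long transients are classical (Goles and Olivos 1981; Orponen 1996). We need one with a dominant diagonal. Below, $h\beta$ denotes the coordinatewise product.

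**Proposition 1.** *Let $k\ge3$ and $K=2k$. There are $h\in\mathbb R^K$, affine functions $\phi_1,\dots,\phi_K$ on $\mathbb R^K$, and $\delta=2^{-O(k)}$ such that:*

1. *$\partial_i\phi_i=1$, $\|\nabla\phi_i\|_1\le2$, and $\sum_{l\ne i}|\partial_i\phi_l|\le1/8$ for all $i$.*
2. *$h_i$ and $|\phi_i(h\beta)|$ lie in $[\delta,\mu^2/8]$ for all $i$ and all $\beta\in\{0,1\}^K$.*
3. *The map $\Phi(\beta)_i=\mathbb I\{\phi_i(h\beta)>0\}$, started from $\mathbf 1$, makes more than $2^k$ moves before reaching a fixed point.*

The proof is in Appendix A. Fix also an integer $m\ge0$. The vector $w$ consists of counter coordinates $z_1,\dots,z_K$, tuning coordinates $p_{la}$ for $0\le l\le K$ and $1\le a\le m$, and anchor coordinates.

**Anchors.** These rows hold $o$ in place and supply constant terms. Let $o^0=0$ if $q=1$, and $o^0=(0,20)$ if $q=2$. Take $q+1$ groups $G$ of rows, with affinely independent types $\tau_G$ and corresponding weights $c_G$. Row $i\in G$ is
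$$u_i=\tau_G\cdot o+(\mu-\tau_G\cdot o^0)w_0+w_i.$$
Here $w_0$ is shared, and $w_i$ is a private coordinate, omitted for one row in each group. The anchors form a linear coordinate system for $o$ and the anchor coordinates. They all equal $\mu$ exactly when $o=o^0$, $w_0=1$ and all private coordinates vanish. We give the groups nearly equal sizes, chosen to make the dimension exactly $D$. We require $k(m+1)\le c_0D$ for a small constant $c_0$.

Let $\bar u_G$ be the average of the rows in $G$. Given a type $\tau$ and an affine function $\ell_0+\ell_1(z,p)$ with constant term $\ell_0$, we *realize* that function by the row
$$\ell_1(z,p)+\sum_G\theta_G\bar u_G,\qquad\text{where }\sum_G\theta_G(\tau_G,\mu)=(\tau,\ell_0).\tag{4}$$
This row has type $\tau$. It equals the given function whenever all anchors equal $\mu$.

**Counter and tuning rows.** Put $z_0=0$ and $\pi^\pm_{la}=\pm p_{la}/D^2-10-z_l$. We realize the following functions, all with the same type.

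| Name | Function |
|---|---|
| lower and upper wall | $\mu+z_i$ and $\mu+h_i-z_i$ |
| bias | $-z_i/2$ |
| switch | $-\mu^2+\phi_i(z)$ |
| tuning walls | $\mu-\pi^+_{la}$ and $\mu-\pi^-_{la}$ |
| pullers | $\pi^+_{la}/2$ and $\pi^-_{la}/2$ |

**Ballast.** The vectors $(\tau,\pm\mu^2/2)$ positively span $\mathbb R^{q+1}$, and $Nc_j$ depends only on the type. By rounding a nonnegative combination, we can therefore add $O(D)$ rows realizing constants $\ell_{j0}=\pm\mu^2/2$ such that
$$\sum_{j\text{ ballast}}c_j(\tau_j,\ell_{j0})=-\frac12\sum_G|G|c_G(\tau_G,\mu)+O(1/N).\tag{5}$$

Each row above comes from its own example, so $N=O(D)$. The feature vectors have bounded norm. Scaling them into the unit ball changes $\sigma$ and $\lambda$ only by constant factors, so we ignore this scaling.

## 3 Analysis

### 3.1 Worst Case Bound

Perturb each $a_j$ to $a_j+\sigma\xi_j$. A sign vector $s\in\{\pm\}^{(K+1)m}$ *selects*, for each $(l,a)$, the tuning wall and puller with sign $s_{la}$. Let $\Theta_s(z)$ be the point with counter coordinates $z$ at which all perturbed anchors and selected tuning walls equal $\mu$. Appendix B shows that it is well defined for small noise.

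Call $s$ *clean* if, whenever $\|z\|_\infty\le1$, every perturbed lower wall, upper wall and switch at $\Theta_s(z)$ is within $\delta/4$ of its function in the table.

**Proposition 2.** *There is a constant $C$ such that the following holds for large $D$. Let $\Omega$ be (R1), (R2) or (R3), let $0<\lambda\le D^{-C}$ and $0\le\sigma\le D^{-C}$, and let $\|\xi_j\|\le2\sqrt D$ for all $j$. If a clean sign vector exists, then some run has $2^k$ successive iterations, each with a unique minimizer and gain at least $c_*\delta/4$.*

The proof is in Appendix B.

**Theorem 3 (Worst Case Complexity).** *For either loss and all large $D$, there are $O(D)$ examples in $\mathbb R^D$ with $T^*\ge2^{\Omega(D)}$ under each of (R1), (R2), (R3), for all $0<\lambda\le D^{-C}$.*

*Proof.* Take $m=0$, $k=\lfloor c_0D\rfloor$ and $\sigma=0$. The empty sign vector is clean by (4). ∎

By (3), this is tight up to a factor $\log D$ in the exponent.

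### 3.2 Smoothed Lower Bound

The counter tolerates only exponentially small errors, and the noise is far larger. However, each sign vector confines the algorithm to a different affine subspace. On one of these subspaces the noise almost cancels.

**Proposition 4.** *Let $m=C_1k^2$ for a large integer constant $C_1$, and let $k$ be maximal subject to $k(m+1)\le c_0D$. Let $0<\sigma\le D^{-C}$. For large $D$, under either noise model, a clean sign vector exists with probability at least $0.995$.*

The proof is in Appendix C. It adapts the second moment method for balancing random numbers and vectors (Karmarkar et al. 1986; Turner, Meka, and Rigollet 2020).

**Theorem 5 (Smoothed Lower Bound).** *For either loss and all large $D$, there are $O(D)$ examples in the unit ball of $\mathbb R^D$ with the following property. For all $0<\sigma,\lambda\le D^{-C}$, under either noise model and each of (R1), (R2), (R3),*
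$$\Pr\big[T^*\ge2^{\Omega(D^{1/3})}\big]\ge0.99.$$
*Each of these $2^{\Omega(D^{1/3})}$ iterations has gain at least $2^{-O(D^{1/3})}$.*

*Proof.* With probability $1-o(1)$, all $\|\xi_j\|\le2\sqrt D$. Combine Propositions 2 and 4, where $k$ is of order $D^{1/3}$. ∎

In practice one stops when the gain falls below a tolerance $\epsilon$. The last sentence of the theorem rules out any bound polynomial in $N$, $D$, $1/\sigma$, $1/\lambda$ and $\log(1/\epsilon)$.

For the ramp loss, the usual start is $\Theta_0=0$, whose first iterate is the hinge loss SVM. This start is also slow if the labels may be changed after the perturbation.

**Corollary 6.** *For the ramp loss in Theorem 5, with probability at least $0.99$ there is a labeling of the perturbed points for which the run from $\Theta_0=0$ has length $2^{\Omega(D^{1/3})}$.*

The proof is at the end of Appendix B.

### 3.3 Smoothed Upper Bound

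Now consider an arbitrary training set under row noise with $0<\sigma\le1$. Assume that $\Omega$ is coercive, does not depend on the noise, and has the form
$$\Omega(w)=\Omega_1(w)+\lambda_2\|w\|_2^2,\qquad0\le\lambda_2\le1,\tag{6}$$
where $\Omega_1:\mathbb R^D\to[0,\infty]$ is closed, convex and positively homogeneous, with $\Omega_1(0)=0$. This includes (R1), (R4), and (R2) with $\lambda\le1$. Put
$$M=2n+1,\qquad r=\lceil(D+2)^{1/3}\rceil.$$
Evaluating $B_{A_0}$ at $w=0$, $b=0$, $\rho=\rho_0$ gives $0\le J_t\le2/\mu$ for $t\ge1$.

Independence comes from the fact that dropped rows do not affect the iterate. Let $\mathsf S^X$ denote the map $\mathsf S$ for the problem with the rows in $X$ deleted.

**Lemma 7.** *If $X\cap A=\emptyset$ and $u_j(\mathsf S(A))<\mu$ for all $j\in X$, then $\mathsf S(A)=\mathsf S^X(A)$.*

*Proof.* Near $\mathsf S(A)$ the two objectives differ by a constant. So $\mathsf S(A)$ is a local minimizer of the reduced objective, and locally has least norm among its minimizers. By convexity, both statements hold globally. ∎

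We also need a crude lower bound on gains. Only its logarithm will matter.

**Proposition 8.** *There are $L=O(\sqrt{D\log M})$ and $\gamma\in(0,1)$, with $\log(1/\gamma)=O((n+D)\log M+\log(1/\sigma))$, such that the following holds with probability at least $1-2M^{-D-2}$. All $\|a_j\|\le L$, and any $n+2$ consecutive iterations within the length of any run have total gain at least $\gamma$.*

The proof is in Appendix D. Next we show that a long run cannot stay near a subspace of low dimension, when distance is measured relative to the current gain. Call iteration $t$ *$(V,H)$-stale* if $\operatorname{dist}(w_t,V)\le Hg_t$.

**Proposition 9.** *On the event of Proposition 8, for every subspace $V$ of dimension at most $r$ and every $H\ge n$, every run has at most*
$$Z(H)=M^{r+3}\Lambda H,\qquad\Lambda=5+\frac{2L}\mu\log\frac2{\mu\gamma},$$
*iterations $t\le T$ that are $(V,H)$-stale.*

*Proof.* Let $\bar w$ be the projection of $w$ on $V$, let $\Delta=\|w-\bar w\|$, and let $\bar v_j=v_j(\bar w,o)$. Then $|v_j-\bar v_j|\le L\Delta$. Label $\Theta$ by the positivity pattern of the $2n$ functions $\pm\bar v_j-L\Delta$. These are affine in $(\bar w,o,\Delta)$, so there are at most $M^{r+3}$ labels.

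Let $t$ be the first stale iteration with a given label, and let $t'$ be a later one. If $j\in A_t\triangle A_{t'}$, neither function of row $j$ is positive. Hence $|v_j(\Theta_{t'})|\le2L\Delta_{t'}$. By (1),
$$G_{t'}:=J_{t+1}-J_{t'}\le B_{A_t}(\Theta_{t'})-J_{t'}\le\frac{2L}\mu\Delta_{t'}\le\frac{2LH}\mu g_{t'}.$$
Thus $G_{t'-1}\le(1-\mu/(2LH))G_{t'}$. The sequence $G$ is nondecreasing and at most $2/\mu$. Also $G_{t'-1}\ge\gamma$ once $t'\ge t+n+4$. So the label has at most $n+4+(2LH/\mu)\log(2/(\mu\gamma))\le\Lambda H$ stale iterations. ∎

**Theorem 10 (Smoothed Upper Bound).** *For either loss, any $N\ge2$ examples in the unit ball of $\mathbb R^D$, any regularizer as in (6), and row noise with $0<\sigma\le1$,*
$$\mathbb E[T^*]\le N^{O(D^{1/3})}\sigma^{-4}.$$

The proof is in Appendix E. Take (R1) or (R2), with $N$ a suitable multiple of $D$ and $\sigma=\lambda=D^{-C}$. Theorems 5 and 10 then show that the largest possible value of $\mathbb E[T^*]$ is $\exp(D^{1/3+o(1)})$.

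## 4 Conclusions

The DC algorithm for ramp type losses is exponential in the worst case. Gaussian perturbation reduces the exponent from $D$ to $D^{1/3}$, up to a logarithmic factor, and no further. So the explanation of fast convergence that works for $k$-means fails for these classifiers.

Two questions remain open. The first is whether the upper bound holds for the double ramp loss when twin rows share their perturbation. The second is whether the smoothed complexity becomes polynomial when both the starting point and the labels are fixed before the noise is drawn.

## A Proof of Proposition 1

Use two bits $P_l,Q_l$ at each level $l=1,\dots,k$. Define
$$E_1=1,\qquad E_{l+1}=P_l+Q_l,\qquad F_l=(1-Q_{l+1})+\sum_{i\ge l+2}(1-P_i)\ \ (l<k),\qquad F_k=0.$$
With $\varepsilon=64^{-k-1}/k$, assign to $P_l$ and $Q_l$ the affine functions
$$\psi_{P_l}=P_l+2(E_l-1)+\varepsilon(1-2F_l),\qquad\psi_{Q_l}=Q_l-2E_l+\varepsilon(1-2F_l).$$
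On the Boolean cube, $\varepsilon\le|\psi_i|\le5$. Put $h_i=\mu^264^{-l}$ for a bit $i$ at level $l$, and put $\phi_i(z)=h_i\psi_i(z/h)$. Part 2 holds with $\delta=\varepsilon\mu^264^{-k}$.

A variable at level $l$ has coefficient $1$ in its own function. It has coefficient $\pm1/32$ in the two functions of level $l+1$. In each function of an earlier level, its coefficient is at most $2\varepsilon64^k=1/(32k)$ in absolute value. This gives Part 1.

For Part 3, the update rule is as follows.

- If $E_l=1$, then $Q_l$ becomes $0$, and $P_l$ becomes $1$ exactly when $P_l=1$ or $F_l=0$.
- If $E_l=0$, the same holds with $P_l$ and $Q_l$ exchanged.

So the property that each level has at most one bit set is preserved. We write such a level as $P$, $Q$ or $0$. On levels $l,\dots,k$, define the words $W_l(1)=PP\cdots P$ and $W_l(0)=QP\cdots P$. The word $W_l(e)$ is unchanged while $E_l=e$. For $l<k$, we have $F_l=0$ exactly when the later levels read $W_{l+1}(0)$.

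Suppose levels $l,\dots,k$ read $W_l(1-e)$ and $E_l$ is held at $e$. We claim that they first read $W_l(e)$ after $T_l$ moves, where $T_k=1$ and $T_l=2T_{l+1}+2$. The case $l=k$ is immediate. For $l<k$, induction gives four phases.

1. Level $l$ becomes $0$ in one move.
2. Now $E_{l+1}=0$, so the later levels reach $W_{l+1}(0)$ in $T_{l+1}$ moves. Level $l$ remains $0$ until then.
3. Level $l$ takes its new letter in one move.
4. Now $E_{l+1}=1$, so the later levels return to $W_{l+1}(1)$ in $T_{l+1}$ moves.

Hence the orbit of $W_1(0)$ makes $3\cdot2^{k-1}-2>2^k$ moves. Finally, for each bit that is $0$ in $W_1(0)$, replace $z_i$ by $h_i-z_i$ and $\phi_i$ by $-\phi_i$. This makes the starting vector $\mathbf 1$ and preserves Parts 1 and 2. ∎

## B Proofs of Proposition 2 and Corollary 6

We write "poly" for a bound $D^{C'}$ in which $C'$ does not depend on $C$. The exponent $C$ is chosen last.

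**Pins.** For $\beta\in\{0,1\}^K$, the *pins* are the anchors, the selected tuning walls, the lower walls with $\beta_i=0$, and the upper walls with $\beta_i=1$. There are $D+q$ pins.

Without noise, the pin values determine $\Theta$ in stages. The anchors give $o$ and the anchor coordinates, the walls then give $z$, and the tuning walls then give $p$. So the matrix of pin gradients has an inverse of norm poly. The same holds with the coordinates $z_i$ in place of the lower and upper walls. Both facts survive the perturbation when $C$ is large. In particular, $\Theta_s(z)$ is well defined and affine in $z$. For $\|z\|_\infty\le11$, it is within $\sigma\cdot\mathrm{poly}$ of its unperturbed value.

Let $s$ be clean, and let $\Theta(\beta)$ be the point at which all perturbed pins equal $\mu$. On the image of $\Theta_s$, the wall equations read $z=h\beta+\mathrm{err}(z)$, where $\|\mathrm{err}\|_\infty\le\delta/4$ on $[-1,1]^K$. The right side maps this cube into itself, so it has a fixed point there. Therefore $\Theta(\beta)=\Theta_s(z)$ with $\|z-h\beta\|_\infty\le\delta/4$.

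At $\Theta(\beta)$, the remaining rows are as follows.

- The other lower and upper walls are at least $\mu+\delta/2$.
- Switch $i$ has $|v-\phi_i(h\beta)|\le3\delta/4$. So it is kept exactly when $\Phi(\beta)_i=1$. It also has $|v|\ge\delta/4$ and $u<\mu$.
- Bias rows, ballast rows and selected pullers lie strictly between $-\mu^2$ and $\mu$.
- Unselected tuning walls are close to $\mu+20$, and unselected pullers are close to $-10$.
- For the double ramp loss, each twin differs from its partner by about $\pm40$. So it has absolute value above $10$, with a sign that does not depend on $\beta$.

Thus only the switches change status as $\beta$ varies. Let $A[\beta]$ be the state with these fixed statuses and with kept switches $\{i:\beta_i=1\}$. We have shown that $A(\Theta(\beta))=A[\Phi(\beta)]$.

**The minimizer.** We claim that $\Theta(\beta)$ is the unique minimizer of $B_{A[\beta]}$. Let $I$ consist of the bias rows, ballast rows, selected pullers, and switches with $\beta_i=1$. Near $\Theta(\beta)$, the constraint on $\rho$ is inactive and
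$$B_{A[\beta]}=\Omega+\sum_{j\text{ pin}}c_j[\mu-u_j]_+-\sum_{j\in I}c_ju_j+\text{const}.$$
Define multipliers $\nu_j$ by
$$\sum_{j\text{ pin}}\nu_jc_j\nabla u_j+\sum_{j\in I}c_j\nabla u_j=0.\tag{7}$$
We first solve (7) without noise, using $z$, $p$ and the anchor values as coordinates.

- The coordinate $p_{la}$ gives $\nu=1/2$ for its tuning wall. This wall and its puller then also cancel in $z$.
- The coordinate $z_i$ gives $|\nu-1/2|\le1/8$ for its wall, by Part 1 of Proposition 1.
- For an anchor in $G$, equation (5) gives $\sum_{j\text{ ballast}}c_j\theta_{jG}=-|G|c_G/2+O(1/N)$. The $O(k(m+1))$ rows of the table have bounded $\theta_{jG}$. Hence $\nu=1/2+O(k(m+1)/|G|)$, which lies in $[3/8,5/8]$ when $c_0$ is small.

The perturbation changes each multiplier by at most $\sigma\cdot\mathrm{poly}$. So all multipliers lie in $[1/4,3/4]$. Near $\Theta(\beta)$ we obtain
$$B_{A[\beta]}(\Theta)-B_{A[\beta]}(\Theta(\beta))\ge\frac{c_*}4\sum_{j\text{ pin}}|u_j-\mu|-|\Omega(w)-\Omega(w(\beta))|.$$
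The first term is at least $\|\Theta-\Theta(\beta)\|/\mathrm{poly}$. By convexity, the claim follows once $\Omega$ is $(\lambda\cdot\mathrm{poly})$-Lipschitz near $w(\beta)$.

For (R1) and (R2) this holds because $\|w(\beta)\|\le\mathrm{poly}$. For (R3), write any unit vector as a combination of the pin vectors $a_j$ with coefficients of size poly. Adding a poly multiple of the $w$-part of (7) makes all coefficients nonnegative. So $\Omega\le\lambda\cdot\mathrm{poly}$ on the unit ball, and subadditivity gives the Lipschitz bound.

**The run.** From $\Theta_0=\Theta(\mathbf 1)$, the iterates are $\Theta_t=\Theta(\Phi^t(\mathbf 1))$. For $1\le t\le2^k$, some switch lies in $A_{t-1}\triangle A_t$. By (2), $g_t\ge c_*\delta/4$. This proves Proposition 2. ∎

For Corollary 6, take a clean $s$ and flip the labels of the unselected pullers. Their values become close to $+10$, so they are kept and contribute zero near each $\Theta(\beta)$. The argument above is unchanged, and $A[\mathbf 1]$ is now the set of all rows. This is the state of $\Theta_0=0$. Hence $\Theta_1=\Theta(\mathbf 1)$, and $g_1>0$ by (2). The run then continues as before. ∎

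## C Proof of Proposition 4

In both noise models, the rows constructed in Section 2.3 have independent standard Gaussian vectors $\xi_j$. Let $\mathcal G$ be the event that $\|\xi_j\|\le2\sqrt D$ for all anchors and tuning walls. It has probability $1-o(1)$. These rows determine all the maps $\Theta_s$.

From now on, $j$ ranges over the $n_0=3K$ lower walls, upper walls and switches. Let $\bar\xi_G$ be the average noise in group $G$, and put $\xi_j'=\sum_G\theta_{jG}\bar\xi_G$. At $\Theta_s(z)$, the unperturbed average $\bar u_G$ equals $\mu-\sigma\bar\xi_G\cdot w_s(z)$. By (4), row $j$ therefore differs from its function in the table by exactly
$$\sigma(\xi_j-\xi_j')\cdot w_s(z).$$

Write the affine map $w_s$ as
$$w_s(z)=D^2\sqrt m\sum_{l=0}^K(10+z_l)U_{s,l}.$$
Let $S_{s,l}$ be the unit vector with entries $s_{la}/\sqrt m$ in the coordinates $p_{l1},\dots,p_{lm}$ and zeros elsewhere. Without noise, $p_{la}=s_{la}D^2(10+z_l)$, and the only other nonzero coordinates are $z$ and $w_0=1$. Hence, on $\mathcal G$,
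$$\|U_{s,l}-S_{s,l}\|\le D^{-2}.\tag{8}$$

Put $\varepsilon=\delta/(44(K+1)D^2\sqrt m)$. Let $\mathcal E_s$ be the event that $\mathcal G$ holds and
$$|(\xi_j-\xi_j')\cdot U_{s,l}|\le\varepsilon\qquad\text{for all }j,l.$$
On $\mathcal E_s$, the vector $s$ is clean. Put $\varepsilon_1=2\varepsilon/\sqrt{2\pi}$ and $P=\varepsilon_1^{n_0(K+1)}$. For large $D$, we have $\log(1/\varepsilon_1)=O(k)$ with a constant that does not depend on $C_1$.

**First moment.** Condition on the anchors and tuning walls. The vectors $(\xi_j\cdot U_{s,l})_l$ are independent centered Gaussians. By (8), their covariance is within $O(KD^{-2})$ of the identity in operator norm.

The event $\mathcal E_s$ asks them to lie in a box with center $(\xi_j'\cdot U_{s,l})_{j,l}$. Each $\xi_j'\cdot S_{s,l}$ has variance $O(1/D)$, because the groups have size of order $D$. So the squared norm of the center has expectation $O(k^2/D)=o(1)$ on $\mathcal G$. With probability $1-o(1)$, the density throughout the box is therefore $(1+o(1))(2\pi)^{-n_0(K+1)/2}$. Thus, uniformly in $s$,
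$$\Pr[\mathcal E_s]\ge(1-o(1))P.$$

**Second moment.** For two sign vectors, let $\omega_l=S_{s,l}\cdot S_{s',l}$. Retain all conditions of $\mathcal E_s$, and those conditions of $\mathcal E_{s'}$ with $|\omega_l|\le1/2$.

The Gram matrix of the corresponding vectors $S$ is block diagonal. Its eigenvalues are at least $1/2$, and its determinant is $\prod_{|\omega_l|\le1/2}(1-\omega_l^2)$. By (8), passing to the vectors $U$ changes the determinant by a factor $\exp(O(K^2D^{-2}))$. This factor is still $1+o(1)$ after raising it to the power $n_0/2$. Bounding the Gaussian density by its maximum, and using $(1-\omega^2)^{-1/2}\le e^{\omega^2}$ for $|\omega|\le1/2$, we get
$$\Pr[\mathcal E_s\cap\mathcal E_{s'}]\le(1+o(1))P^2\prod_{l=0}^K\Big(e^{n_0\omega_l^2}+\varepsilon_1^{-n_0}\,\mathbb I\{|\omega_l|>1/2\}\Big).$$

For independent uniform $s,s'$, the $\omega_l$ are independent averages of $m$ random signs. By the standard sub-Gaussian bounds, each factor has mean at most
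$$(1-2n_0/m)^{-1/2}+2e^{-m/8}\varepsilon_1^{-n_0}.$$
For large $C_1$, the second term is $e^{-\Omega(k^2)}$. The product of the means is then $\exp(O(1/C_1))$.

Let $Y$ count the events $\mathcal E_s$ that occur. By the Cauchy–Schwarz inequality,
$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge(1-o(1))\exp(-O(1/C_1))\ge0.995.\qquad∎$$

## D Proof of Proposition 8

Gaussian concentration gives the bound $L\ge1$ with failure probability at most $M^{-D-2}$. Put $\eta=\sigma M^{-n-D-3}$. For $j\notin A$, the point $\mathsf S^{\{j\}}(A)$ is independent of $a_j$. So it satisfies $|v_j|<\eta\|w\|$ with probability at most $\eta/\sigma$. There are at most $n2^n$ pairs $(j,A)$. Outside a further event of probability $M^{-D-2}$, none of them satisfies this inequality.

Consider the finite family of affine functions of $o$ consisting of $\tau\cdot o-\mu$, $\tau\cdot o+\mu^2$ and, when present, $\rho-\rho_0$. By finiteness, there is a constant $\kappa\in(0,\mu]$ with two properties.

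- (a) Any subfamily whose members are all at most $\kappa$ in absolute value at some point has a common zero.
- (b) At a point that is the unique common zero of a subfamily, every member of the family is zero or at least $\kappa$ in absolute value.

Put $\omega_0=\kappa/L$, $\theta=c_*\eta\omega_0/4<1$ and $\gamma=\theta^2$. We claim that
$$j\in A_t\setminus A_{t-1}\quad\Longrightarrow\quad J_{t-1}-J_{t+1}\ge\gamma.$$
This suffices, since $n+2$ distinct states cannot form a decreasing chain.

If $u_j(\Theta_t)\ge\mu$, the claim follows from (2). Otherwise, Lemma 7 gives $v_j(\Theta_t)\ge\eta\|w_t\|$. So (2) also settles the case $\|w_t\|\ge\omega_0$.

Suppose $\|w_t\|<\omega_0$. Consider the feasible points $(\omega w_t/\|w_t\|,o)$ with $0\le\omega\le\omega_0$. If $w_t=0$, consider only the points with $w=0$. Cut this polyhedron by all hyperplanes $u_i=\mu$ and $v_i=0$. Let $\Pi$ be the closed face that contains $\Theta_t$ in its relative interior.

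On $\Pi$, we have $B_{A_t}=J$, and $B_{A_{t-1}}-\lambda_2\omega^2$ is affine. Since $\Theta_t$ minimizes $B_{A_{t-1}}$, that function equals $B_{A_{t-1}}(\Theta_t)+\lambda_2(\omega-\|w_t\|)^2$ on $\Pi$. By (1), for every $\Theta\in\Pi$,
$$0\le J_{t+1}\le J(\Theta)\le J_{t-1}+(\omega-\|w_t\|)^2-c_*v_j(\Theta).\tag{9}$$

The affine function $v_j-\eta\omega/2$ is positive at $\Theta_t$, and (9) bounds it above on $\Pi$. The face $\Pi$ contains no line, so this function is positive at some vertex $\Theta'$.

That vertex cannot have $0<\omega<\omega_0$. If it did, (a) would give a point with $\omega=0$ on all the hyperplanes through it. If it has $\omega=0$, then $v_j(\Theta')\ge\kappa$ by (b). If it has $\omega=\omega_0$, then $v_j(\Theta')\ge\eta\omega_0/2$. In both cases $c_*v_j(\Theta')\ge2\theta$. Applying (9) at $\Theta_t+\theta(\Theta'-\Theta_t)$ gives $J_{t-1}-J_{t+1}\ge2\theta^2-\theta^2=\gamma$. ∎

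## E Proof of Theorem 10

Define, in this order,
$$H_2=\frac{M^{7r}}{\mu c_*\sigma},\qquad W=M^{3r+2}\lceil rZ(H_2)+1\rceil,\qquad H_1=\frac{nWM^{2r}}{\mu c_*\sigma}.$$
Call iteration $t$ *regular* if $g_t<c_*\mu$ and $\|w_t\|>H_1g_t$. On the event of Proposition 8, Proposition 9 with $V=\{0\}$ shows that a run has at most $Z(H_1)+O(n)$ irregular iterations.

At a regular iteration, (2) gives $u_j(\Theta_t)<\mu$ for all $j\notin A_{t-1}$. So Lemma 7 gives
$$\Theta_t=\mathsf S^X(A_{t-1})\qquad\text{whenever }X\cap A_{t-1}=\emptyset.\tag{10}$$
We show that, with high probability, no run has $W$ consecutive regular iterations before time $T$.

**Step 1: few rows enter.** We claim that the following holds outside an event of probability $M^{-r^3}$. In every run, if $0<t'-t_0\le W$ and all iterations in $(t_0,t']$ are regular, then
$$|A_{t'}\setminus A_{t_0}|<r^2.\tag{11}$$

Suppose (11) fails. Choose $r^2$ rows $j_1,j_2,\dots$ from the difference, ordered by their first entry times $t_1\le t_2\le\cdots$ after $t_0$. Delete the rows $j_l,j_{l+1},\dots$ and start the algorithm from state $A_{t_0}$. By (10) and induction, its iterate number $t_l-t_0$ is $\Theta_{t_l}$. By (2) and regularity,
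$$0<v_{j_l}(\Theta_{t_l})<\frac{\|w_{t_l}\|}{c_*H_1}.\tag{12}$$

For a union bound, fix the ordered rows and the numbers $t_l-t_0$, in at most $(nW)^{r^2}$ ways. Condition on all other rows. The set $A_{t_0}$ is one of at most $M^{D+2}$ patterns of those rows, so fix it too. Now expose $a_{j_1},a_{j_2},\dots$ in order. The iterate of the reduced problem in (12) is determined before $a_{j_l}$ is exposed. So (12) has conditional probability at most $1/(c_*\sigma H_1)$. The total probability is at most
$$(nW)^{r^2}M^{D+2}(c_*\sigma H_1)^{-r^2}\le M^{-r^3}.$$

**Step 2: episodes.** An *episode* consists of a start time $t_0$ and distinct rows $j_1,\dots,j_r\notin A_{t_0}$, with first entry times $t_0<t_1\le\dots\le t_r$, such that
$$|A_{t_l-1}\triangle A_{t_0}|<2r\qquad\text{for all }l.$$

Any $M^{2r+1}$ consecutive iterations before time $T$ contain an episode. To see this, start at any $t_0$. The states are distinct, so within $M^{2r}$ iterations there is a first time $t$ with $|A_t\triangle A_{t_0}|\ge2r$. If $|A_t\setminus A_{t_0}|\ge r$, any $r$ of these rows give an episode. Otherwise $|A_t|<|A_{t_0}|$, and we restart from $t$. At most $n$ restarts are possible.

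**Step 3: repeated episodes.** Suppose that (11) and the event of Proposition 8 hold, and that a run has $W$ consecutive regular iterations before time $T$. Split them into disjoint blocks of length $M^{2r+1}$, and take one episode from each block. The tuple $(j_1,\dots,j_r,|A_{t_0}|)$ has at most $M^{r+1}$ values. So more than $rZ(H_2)$ episodes share one value. Their start states have equal size, so by (11) any two differ in fewer than $2r^2$ rows.

Choose $r$ of these episodes one at a time. Let $\Theta_l^a=(w_l^a,o_l^a)$ be the iterate at time $t_l$ in the $a$-th chosen episode. Put
$$V_l^a=\operatorname{span}(w_l^1,\dots,w_l^{a-1}).$$
By Proposition 9, at most $rZ(H_2)$ episodes have some $t_l$ that is $(V_l^a,H_2)$-stale. We can therefore choose the $a$-th episode to have none. By (2),
$$0<v_{j_l}(\Theta_l^a)<\frac{\operatorname{dist}(w_l^a,V_l^a)}{c_*H_2}\qquad(1\le l,a\le r).\tag{13}$$
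Let $A_l^a$ be the state at time $t_l-1$ in episode $a$. By (10),
$$\Theta_l^a=\mathsf S^{\{j_l,\dots,j_r\}}(A_l^a).\tag{14}$$

**Step 4: the probability of (13).** Fix $(j_1,\dots,j_r)$, in at most $M^r$ ways, and condition on the other rows. We count the possible families $(A_l^a)$.

- The first start state is one of at most $M^{r^3}$ patterns of the other rows.
- Given it, the remaining start states have at most $M^{2r^3}$ joint choices.
- Given these, the $r^2$ states $A_l^a$ have at most $M^{2r^3}$ joint choices.

Fix such a family and define $\Theta_l^a$ by (14). Expose $a_{j_1},\dots,a_{j_r}$ in order. The points $\Theta_l^1,\dots,\Theta_l^r$ are determined before $a_{j_l}$ is exposed.

Given $a_{j_l}\cdot w_l^1,\dots,a_{j_l}\cdot w_l^{a-1}$, the value $v_{j_l}(\Theta_l^a)$ is Gaussian with standard deviation $\sigma\operatorname{dist}(w_l^a,V_l^a)$. Each of the $r^2$ conditions in (13) thus has conditional probability at most $1/(c_*\sigma H_2)\le M^{-7r}$. The probability that (13) holds for some tuple and family is at most
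$$M^{r+5r^3}M^{-7r^3}\le M^{-r^3}.$$

**Step 5: conclusion.** Outside an event of probability at most $4M^{-D-2}$, no run has $W$ consecutive regular iterations before time $T$. In that case
$$T^*\le\big(Z(H_1)+O(n)\big)W\le M^{O(r)}(\Lambda/\sigma)^3\le N^{O(D^{1/3})}\sigma^{-4}.$$
By (3), the exceptional event contributes at most $4$ to $\mathbb E[T^*]$. ∎
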